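\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sign-flip testing of many generalized linear models with any symmetric convex combining function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many generalized linear models are fitted to the same units, their score statistics can be merged by a combining function and calibrated by flipping signs jointly. This is known to be asymptotically valid for a fixed number $m$ of models, whereas in applications $m$ far exceeds the sample size $n$. We prove that with studentized scores it remains valid for $m\le n^{2-\varepsilon}$, uniformly over all symmetric convex combining functions, under arbitrary dependence between the responses and misspecified variances. Closed testing then gives familywise error control and simultaneous true discovery bounds. The result rests on a central limit theorem, in the same range of dimensions, over all convex sets that are invariant under permutations and sign changes. The exponent $2$ is sharp: beyond it no test can adapt to unknown dependence. Without convexity, the method can fail as soon as $m/\sqrt n\to\infty$.
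\end{abstract}

\section{Introduction}

Studies in neuroimaging and transcriptomics record thousands of responses on a few hundred units or fewer, and fit a generalized linear model to each response. The variances are hard to model and the dependence between responses is unknown. \citet{ds24} address both problems by applying the same random sign flips to the score contributions of all models, building on the univariate tests of \citet{hgf} and \citet{ds22}. They allow any non-decreasing function for combining the $m$ statistics, and obtain multiple testing procedures by closed testing.

Their guarantee holds for fixed $m$ as $n\to\infty$, as does its extension to clustered data by \citet{af}. For an exact permutation test the value of $m$ is irrelevant. Flipped scores, however, are not exactly exchangeable, because the contributions are skewed and every model has its own estimated nuisance parameters. A combining function can accumulate these small errors over the responses. It is therefore unclear whether the free choice of combining function, a main attraction of permutation methods \citep{pesarin}, survives when $m$ exceeds $n$.

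Existing theory for $m>n$ treats particular statistics. For the maximum, Gaussian approximation holds in exponentially large dimension \citep{cck13}, and for bounded variables the sharp condition $\log m=o(n^{1/3})$ is now known under arbitrary covariance \citep{cckk}. \citet{wx} justify sign flipping for a sum-of-squares statistic in the two-sample problem. They need no condition on $m$, but assume a joint moment inequality for all quadratic forms of the responses, which restricts their dependence. \citet{gf} study the bootstrap for $\ell_p$ norms. Central limit theorems for larger classes of sets need small dimension. For standardized sums, the bounds of \citet{fk} require $m=o(n^{2/5})$, up to logarithms, over convex sets, and they show that $m=o(n)$ is necessary even for centered balls.

In this work we prove validity for $m\le n^{2-\varepsilon}$ and for every combining function whose acceptance regions are convex and treat the responses symmetrically. Convexity is a natural requirement, since for a Gaussian mean vector it is necessary for admissibility \citep{birnbaum}. The class contains the maximum, all $\ell_p$ norms, Fisher's combination, its rank-truncated and softly thresholded versions, and the harmonic mean $p$-value. It also contains maxima of increasing transforms of any of these, and tuning parameters may depend on $n$ in any way. Our assumptions concern each response separately, so nothing is assumed about their dependence. We use the scores in studentized form, which removes the obstruction at $m\asymp n$ found by \citet{fk}.

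The proof has two parts. We first couple the empirical distribution of the absolute scores with that of a Gaussian vector, with an error that adapts to the correlation among the scores above each level. We then show that no symmetric convex set can detect such an error. The tools are Lindeberg's replacement method and known inequalities for Gaussian measures, which are listed in Appendix \ref{app:A}.

Section \ref{sec:one} recalls the test for one response and expands it to second order. Section \ref{sec:many} contains the main results, Section \ref{sec:limits} shows that they are sharp, and Section \ref{sec:concl} concludes. The two main lemmas are proved in the appendices.

\section{One dependent variable}\label{sec:one}

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be independent and identically distributed units, whose law may depend on $n$. The tested covariate $X$ is scalar. The nuisance vector $Z$ has fixed dimension and may be absent. We fit a model with canonical link, whose inverse $\mu$ is three times continuously differentiable on $\RR$ with $\mu'>0$. This covers linear, logistic and Poisson regression. Under $H_0:\beta=\beta_0$ we assume the following, for a fixed constant $C_0$.
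\begin{itemize}
\item[(A1)] $\E(Y\mid X,Z)=\mu(X\beta_0+Z^T\gamma)$. The quantities $|X|,|Z|,|\beta_0|,|\gamma|$ are at most $C_0$, and the second moment matrix of $(X,Z)$ has smallest eigenvalue at least $1/C_0$.
\item[(A2)] The error $e=Y-\E(Y\mid X,Z)$ satisfies $\E\exp(|e|/C_0)\le C_0$ and $\E(e^2\mid X,Z)\ge1/C_0$.
\end{itemize}
The variance function of the fitted model need not be correct.

Let $\hat\mu_i$ be the fitted values under $H_0$, let $\hat W$ be the diagonal matrix of fitted weights $\hat\mu_i'$, and let $\hat P$ be the projection onto the columns of $\hat W^{1/2}Z$. Let $\hat X$ be the residual of the $\hat W$-weighted regression of $X$ on $Z$. The effective score contributions are $\hat\nu_i=\hat X_i(Y_i-\hat\mu_i)$. Fix the number of flips $w$, put $g_1=(1,\dots,1)$, and draw $g_2,\dots,g_w$ independently and uniformly from $\{-1,1\}^n$. The flipped statistics are
\begin{equation}\label{eq:stat}
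\hat S^j=\frac{\sum_i g_{ji}\hat\nu_i}{\lambda^j(\sum_i\hat\nu_i^2)^{1/2}},\qquad
\lambda^j=\frac{\|(I-\hat P)\operatorname{diag}(g_j)\hat W^{1/2}\hat X\|}{\|\hat W^{1/2}\hat X\|},
\end{equation}
with $\hat S^j=0$ if this is undefined. This is the standardized score of \citet{ds22}, studentized as in \citet{af}. The studentizing factor does not depend on $j$. It leaves the univariate test unchanged, and puts different responses on a common scale when variances are misspecified.

Throughout, $L=\log n$, $n$ is sufficiently large, and $C$ denotes constants that may change between occurrences. An event is \emph{negligible} if its probability is $O(n^{-p})$ for every $p$. We write $\tilde O(a)$ for a quantity bounded by $L^Ca$ outside a negligible event. All bounds are uniform over the laws satisfying (A1) and (A2).

We regard $(g_{ji})_j$ as part of unit $i$, and write $\GG(f)=n^{-1/2}\sum_if_i$ for a centered function $f$ of one unit. Evaluate $\mu',\mu''$ at $X\beta_0+Z^T\gamma$. Let $\tilde X$ be the residual of the population regression of $X$ on $Z$ with weight $\mu'$, scaled so that $\nu=\tilde Xe$ has variance one. Put
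\[
S^j=\GG(g_j\nu),\qquad D=\GG(\nu^2-1).
\]

\begin{lemma}\label{lem:exp}
There are a vector $V$ of boundedly many sums $\GG(f)$ with $|f|\le C(1+e^2)$, including all $S^j$ and $D$, and quadratic forms $Q^j$ with bounded deterministic coefficients, such that
\[
\hat S^j=S^j+n^{-1/2}Q^j(V)+\tilde O(n^{-1}).
\]
If each product $UU'$ in $Q^j(V)$ is replaced by $\Cov(S^j,U)U'+\Cov(S^j,U')U$, the result is $-D/2$ plus a bounded deterministic multiple of $S^j$.
\end{lemma}

\begin{proof}
Let $J=\E(\mu'ZZ^T)$, $\Lambda=\E(\tilde X\mu''ZZ^T)$ and $\zeta=J^{-1}\E(\tilde Xe^2Z)$. Define
\[
N^j=J^{-1}\GG(g_jZe),\qquad A^j=\GG(g_j\tilde X\mu'Z),\qquad B=A^1+\Lambda N^1 .
\]
By truncation and Hoeffding's inequality, all centered sums that occur here are $\tilde O(1)$. The fitted log-likelihood is concave, with curvature of order $n$ near $\gamma$. Hence $\hat\gamma-\gamma=n^{-1/2}N^1+\tilde O(n^{-1})$. After the same scaling as for $\tilde X$, the weighted normal equations give $\hat X_i=\tilde X_i-Z_i^T\hat b$ with $\hat b=n^{-1/2}J^{-1}B+\tilde O(n^{-1})$.

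Expand $\hat\mu_i$ to second order. For $j=1$ use $\sum_iZ_i(Y_i-\hat\mu_i)=0$. For $j\ge2$, the terms quadratic in $(\hat\gamma-\gamma,\hat b)$ have centered coefficients. Up to $\tilde O(n^{-1})$ we obtain
\begin{align*}
n^{-1/2}\textstyle\sum_i\hat\nu_i&=S^1-n^{-1/2}(A^1\cdot N^1+\tfrac12N^1\cdot\Lambda N^1),\\
n^{-1/2}\textstyle\sum_ig_{ji}\hat\nu_i&=S^j-n^{-1/2}(B\cdot N^j+A^j\cdot N^1),\qquad j\ge2,\\
n^{-1}\textstyle\sum_i\hat\nu_i^2&=1+n^{-1/2}(D-2\zeta\cdot B).
\end{align*}
Also $\lambda^j=1+\tilde O(n^{-1})$, since $\sum_ig_{ji}\hat\mu_i'\hat X_iZ_i=\tilde O(n^{1/2})$. So $Q^j$ is the quadratic form in the numerator plus $S^j(\zeta\cdot B-D/2)$.

We have $\Cov(S^j,N^j)=\zeta$ and $\Cov(S^j,A^j)=0$. For $j\ge2$, $S^j$ is uncorrelated with all unflipped sums. The replacement therefore turns the form in the numerator into $-\zeta\cdot B$ for every $j$. It turns $S^j(\zeta\cdot B-D/2)$ into $\zeta\cdot B-D/2$ plus a multiple of $S^j$.
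\end{proof}

\section{Multiple dependent variables}\label{sec:many}

Each unit now carries responses $Y^1,\dots,Y^m$. The units are independent and identically distributed, and the dependence within a unit is unrestricted. We first suppose that every hypothesis $H_l:\beta^l=\beta_0^l$ is true and that every response satisfies (A1) and (A2). In this section and the appendices we assume that
\begin{equation}\label{eq:dim}
m\le n^{2-\varepsilon}\quad\text{for a fixed }\varepsilon>0 .
\end{equation}
A subscript $l$ marks the quantities of Section \ref{sec:one} for response $l$. The same flips are used for all responses, which gives vectors $\hat S^1,\dots,\hat S^w\in\RR^m$. Let $R_{ll'}=\E(\nu_l\nu_{l'})$. This correlation matrix may be singular. Let $G,G^1,\dots,G^w$ be independent $N(0,R)$ vectors.

We describe the empirical distribution of the absolute coordinates of $x\in\RR^m$ by
\[
K_t(x)=\sum_l(|x_l|-t)_+,\qquad t\ge0 .
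\]
The size of the fluctuations of $K_t$ depends on the correlation among the coordinates that exceed $t$. For $a\in\RR^m$ define
\[
\tau(a)=\Big(\sum_{l,l'}R_{ll'}^2a_la_{l'}\Big)^{1/2},\qquad \tau_t(x)=\tau(\{l:|x_l|>t\}),
\]
where a set is identified with its indicator vector. By Schur's product theorem $\tau$ is a Euclidean seminorm. On non-negative vectors it is increasing and satisfies $|a|_2\le\tau(a)\le|a|_1$. We call $x$ and $y$ \emph{$\delta$-close} if $|x|_\infty,|y|_\infty\le L$ and
\[
|K_t(x)-K_t(y)|\le\delta\,[1+\min\{\tau_{t-\delta}(x),\tau_{t-\delta}(y)\}]\quad\text{for all }t\ge0 .
\]

\begin{lemma}\label{lem:couple}
There are $c_0=c_0(\varepsilon)>0$ and an absolute constant $C$ such that the following hold for every fixed $c\in(0,c_0]$, with $\delta=n^{-c}$.
\begin{itemize}
\item[(a)] The vectors $(\hat S^j)_{j\le w}$ and $(G^j)_{j\le w}$ can be coupled so that, with probability tending to one, $\hat S^j$ and $G^j$ are $\delta$-close for all $j$.
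\item[(b)] For any correlation matrix $R$ there is a set $\mathcal G$ with $\PP(G\in\mathcal G)\ge1-\delta$, partitioned into at most $\exp(\delta^{-C})$ cells, such that any two points of a cell are $\delta$-close.
\item[(c)] For $x,y\in\mathcal G$ and $0\le t\le t'\le t+\delta^C$,
\[
|\{K_t(x)-K_t(y)\}-\{K_{t'}(x)-K_{t'}(y)\}|\le\delta\{1+\tau_{t-\delta}(x)+\tau_{t-\delta}(y)\}.
\]
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:A}. Call a Borel set \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. The next lemma concerns only the Gaussian measure and is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:boundary}
Fix $c>0$. Uniformly over correlation matrices $R$, symmetric convex sets $\K$ and random vectors $\hat G$ defined jointly with $G$,
\[
\PP(\hat G\text{ and }G\text{ are $n^{-c}$-close and exactly one of them lies in }\K)\to0 .
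\]
\end{lemma}

Together the two lemmas give our central limit theorem.

\begin{theorem}\label{thm:clt}
Under (A1), (A2) and \eqref{eq:dim}, the vectors $\hat S^1,\dots,\hat S^w$ can be coupled with independent $N(0,R)$ vectors $G^1,\dots,G^w$ so that
\[
\max_{j\le w}\ \sup_{\K}\ \PP\big(1\{\hat S^j\in\K\}\ne1\{G^j\in\K\}\big)\to0,
\]
where the supremum is over all symmetric convex sets. The convergence is uniform over the laws of the data.
\end{theorem}

\begin{proof}
Take the coupling of Lemma \ref{lem:couple}(a) and apply Lemma \ref{lem:boundary} to each pair $(\hat S^j,G^j)$.
\end{proof}

In particular $\sup_\K|\PP(\hat S^1\in\K)-\PP(G\in\K)|\to0$. With the identity link, $X=1$ and no nuisance covariates, this is a statement about the vector of self-normalized sums of any centered random vector with uniformly subexponential, non-degenerate coordinates.

We call a combining function $\psi:\RR^m\to\RR$ \emph{symmetric convex} if all its sublevel sets are symmetric and convex. It may depend on $n$. Put $T_j=\psi(\hat S^j)$, with order statistics $T_{(1)}\le\dots\le T_{(w)}$. The sign-flip test of level $\alpha\in(0,1)$ rejects when $T_1>T_{(\lceil(1-\alpha)w\rceil)}$.

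\begin{theorem}\label{thm:test}
Under (A1), (A2) and \eqref{eq:dim}, the sign-flip test has rejection probability at most $\lfloor\alpha w\rfloor/w+o(1)$, uniformly over the laws of the data and over symmetric convex $\psi$. If $\psi(G)$ has no atoms, the rejection probability is $\lfloor\alpha w\rfloor/w+o(1)$.
\end{theorem}

\begin{proof}
Fix an integer $N$. The quantiles $a_1,\dots,a_{N-1}$ of $\psi(G)$ at levels $i/N$ cut the line into points and open intervals, and each interval has probability at most $1/N$. Apply Theorem \ref{thm:clt} to the sets $\{\psi\le a_i\}$ and $\{\psi<a_i\}$. With probability $1-o(1)$, $T_j$ and $\psi(G^j)$ lie in the same piece for all $j$. Two of the $\psi(G^j)$ share an open interval with probability at most $w^2/N$. Outside these events, $(T_j)$ and $(\psi(G^j))$ have the same ordering, including ties.

By exchangeability, the test based on $(\psi(G^j))$ rejects with probability at most $\lfloor\alpha w\rfloor/w$, with equality when there are no atoms. Let $n\to\infty$ and then $N\to\infty$.
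\end{proof}

Now let $\mathcal N$ be the unknown set of true hypotheses. For each non-empty $I\subseteq\{1,\dots,m\}$, test $\bigcap_{l\in I}H_l$ with a prespecified symmetric convex function $\psi_I$. Closed testing \citep{marcus} rejects $H_l$ when every $I$ containing $l$ is rejected. It also gives the following lower bound for the number of false hypotheses in $I$ \citep{gs}:
\[
d(I)=|I|-\max\{|I\cap I'|:I'\text{ is empty or not rejected}\}.
\]

\begin{theorem}\label{thm:closed}
Suppose that the responses in $\mathcal N$ satisfy (A1) and (A2), and that $|\mathcal N|\le n^{2-\varepsilon}$. Then closed testing has familywise error rate at most $\alpha+o(1)$, and
\[
\PP\{d(I)\le|I\setminus\mathcal N|\text{ for all }I\}\ge1-\alpha-o(1).
\]
\end{theorem}

\begin{proof}
Either kind of error requires that $\mathcal N$ is rejected. The test of $\mathcal N$ uses only the null responses, so Theorem \ref{thm:test} applies to it.
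\end{proof}

For sum-type functions, the bounds can be computed by the shortcut of \citet{vesely}.

\section{Limits of the method}\label{sec:limits}

Both examples below use correctly specified logistic models with $X=1$ and no nuisance covariates. We assume $\alpha w\ge1$, so that the test can reject.

\subsection{Dimension}

The exponent in \eqref{eq:dim} is a limit for all tests. The construction uses a rare unobserved unit, as in \citet{bs}.

\begin{theorem}\label{thm:dim}
Let $m/n^2\to\infty$. There are a null law $P_0$ satisfying (A1) and (A2), and an alternative $P_1$ with independent responses, such that:
\begin{itemize}
\item[(a)] the sign-flip test with $\psi(x)=\sum_lx_l^2$ rejects under $P_0$ with probability tending to one;
\item[(b)] every test of asymptotic level $\alpha$ under $P_0$ has power at most $\alpha+o(1)$ under $P_1$, while the sum-of-squares test calibrated for independent responses has power tending to one.
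\end{itemize}
\end{theorem}

\begin{proof}
Take $\beta_0^l=0$, and choose $a=a_n>0$ with $na\to0$ and $na^2\sqrt m\to\infty$. Under $P_1$, the signs $2Y_i^l-1$ are independent with mean $a$. Under $P_0$, a unit has all its responses equal to zero with probability $a/(1+a)$, and is otherwise drawn as under $P_1$. Every response then has mean $1/2$ under $P_0$. The total variation distance between the two samples is at most $na\to0$.

Under $P_1$ and given the flips, the variables $(\hat S^j_l)^2$ are independent over $l$, with bounded variance and mean $1-a^2+a^2(\sum_ig_{ji})^2/n$. Therefore
\[
T_1-T_j=mna^2\{1+o_p(1)\}+O_p(\sqrt m),\qquad j\ge2,
\]
and the same holds for $T_1-m$. For independent null responses, $T_1-m=O_p(\sqrt m)$. So both tests reject under $P_1$ with probability tending to one. The total variation bound gives the remaining claims.
\end{proof}

\subsection{Convexity}

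Monotonicity of $\psi$ is enough for fixed $m$, but it is not enough in high dimension. The function in the next theorem corresponds to the largest $p$-value.

\begin{theorem}\label{thm:min}
Let $m/\sqrt n\to\infty$, $m\le n^2$ and $\psi(x)=\min_l|x_l|$. For every $p<1$ there is a null law with independent responses, satisfying (A1) and (A2), under which the rejection probability has upper limit at least $p$.
\end{theorem}

\begin{proof}
Let $q$ be odd, let all $Y_i^l$ be Bernoulli with null mean $1/q$, and take $n\equiv(q-1)/2$ modulo $q$. Up to a common factor, and factors $1+o_p(1)$ uniformly in $l$, $\hat S^j_l$ equals $q\sum_ig_{ji}Y_i^l-\sum_ig_{ji}$. For $j=1$ this integer has absolute value at least $(q-1)/2$.

For $j\ge2$, the local limit theorem shows that, given $g_j$, its absolute value equals the distance from $\sum_ig_{ji}$ to $q\mathbb Z$ with probability at least $1/(C\sqrt n)$. Some $l$ therefore attains this distance with probability tending to one. The sum $\sum_ig_{ji}$ is asymptotically uniform modulo $q$, so the distance is less than $(q-1)/2$ with probability $1-2/q+o(1)$. The test thus rejects with probability at least $1-2w/q-o(1)$. Choose $q$ large.
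\end{proof}

\section{Conclusion}\label{sec:concl}

Joint sign flipping of studentized scores remains valid for nearly $n^2$ generalized linear models, whatever their dependence and whichever symmetric convex combining function is chosen. Beyond $n^2$, any test that is valid under unknown dependence must miss some alternatives that would be detected under known independence.

The results are asymptotic, and we give no rate of convergence. They leave open the range between $n^{2-\varepsilon}$ and $n^2$. They do not cover non-canonical links, or scores that are standardized only by a model-based variance. Theorem \ref{thm:min} shows that non-convex rules cannot be included as a class, although particular ones, such as the Simes test, may remain valid.

\appendix

\section{Proof of Lemma \ref{lem:couple}}\label{app:A}

\subsection{Gaussian inequalities}

Both appendices use the following known facts. Here $\Omega$ is a convex set with $\PP(G\in\Omega)>0$, and a subscript $\Omega$ denotes conditioning on $G\in\Omega$. We write $G=u+\theta^{1/2}G'$, with $u\sim N(0,(1-\theta)R)$ and $G'\sim N(0,R)$ independent.
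\begin{itemize}
\item[(G1)] Marginals of log-concave functions are log-concave. In particular, a convex function of $G$ has a log-concave distribution function \citep{prekopa}.
\item[(G2)] For smooth vector-valued $F$ with Jacobian $\nabla F$, and $p\ge2$, we have $\E_\Omega|F-\E_\Omega F|^p\le C_p\E_\Omega\|\nabla F\,R^{1/2}\|_{HS}^p$. This is the usual $p$th moment form of the Poincar\'e inequality of \citet{bl}.
\item[(G3)] For convex sets with $\Omega=-\Omega$ and $\Omega'=-\Omega'$, we have $\PP(G\in\Omega\cap\Omega')\ge\PP(G\in\Omega)\PP(G\in\Omega')$ \citep{royen}.
\item[(G4)] Given $u$, and for any index set $I$, $\max_{l\in I}|G_l|$ lies in a given interval of length $a$ with probability at most $Ca\{\log(2m)/\theta\}^{1/2}$ \citep{nazarov,cck17}.
\item[(G5)] For bounded $f$, $\Var_\Omega f(G)\le\theta^{-1}\E_\Omega\Var_\Omega\{f(G)\mid u\}$.
\end{itemize}
Fact (G5) is the conservation of variance under stochastic localization \citep{eldan,ce}. In whitened coordinates the posterior covariance at time $s$ is at most $(1+s)^{-1}I$. The expected posterior variance $v(s)$ of $f$ therefore satisfies $v'\ge-v/(1+s)$, and observing $u$ corresponds to $1+s=1/\theta$.

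\subsection{Smooth weights}

Put $\eta=m^{1/4}n^{-1/2}$, so that $n^{-1/2}\le\eta\le n^{-\varepsilon/4}$. Write $U\prec U'$ if, for every fixed $p$ and large $n$, the $p$th moment norm of $U/U'$ is at most $\delta^{-C}$. Write $U\prec_2U'$ if this holds for $p=2$. Powers of $L$ are absorbed in this notation. By Markov's inequality, $U\prec U'$ implies $|U|\le\delta^{-C}U'$ outside a negligible event.

The exponents $C$ in powers of $\delta$ are absolute constants. We choose $c_0$ so small that $\delta^{-C}\eta\to0$ for the finitely many that occur. All variables that we integrate have moments bounded by powers of $n$, so negligible events can be ignored in the estimates. In particular, we may bound all contributions of a single unit by $L^C$.

Fix a grid point $t_0\in(\delta/4)\mathbb Z\cap[0,L]$, which we suppress in the notation. Scalar functions act on vectors coordinatewise. Let
\[
\varpi(s)=\sum_\pm\log\big[1+\exp\{(\pm s-t_0+\delta/4)/\delta^2\}\big],\qquad
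\rho(x)=\{1+\tau(\varpi(x))^2\}^{1/2}.
\]
Both functions are even and convex, and $\varpi(s)\ge\log2$ for $|s|\ge t_0-\delta/4$. We have $|\varpi^{(p)}|\le C_p\delta^{-2p}\varpi$. Hence the $p$th derivative of $\rho$ in direction $y$ is at most $C_p(|y|_\infty/\delta^2)^p\rho$ in absolute value. A move of size $\tilde O(n^{-1/2})$ in each coordinate thus changes $\varpi$ and $\rho$ by factors $1+O(\delta^{-3}n^{-1/2})$. Also
\begin{equation}\label{eq:rho}
\rho(x)\le\delta^{-3}\{1+\tau_{t_0-\delta/2}(x)\}\quad\text{if }|x|_\infty\le L .
\end{equation}
If $|a_l|\le\varpi(x_l)$ for all $l$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\tau(a)\le\rho(x),\qquad|a|_1\le m^{1/2}\rho(x),\qquad a^TRa\le|a|_1\tau(|a|)\le m^{1/2}\rho(x)^2 .
\end{equation}

Choose a smooth even function $\phi$ with values in $[0,1]$ and $|\phi^{(p)}|\le C_p\delta^{-p}$. We require that $\phi(s)=1$ for $t_0\le|s|\le L$, and that $\phi(s)=0$ for $|s|<t_0-\delta/4$ and for $|s|>2L$. For integers $r\ge0$, put $\omega_r=\pi r/(3L)$, $h_r(s)=\phi(s)\cos(\omega_rs)$ and
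\[
F_r(x)=\sum_lh_r(x_l),\qquad \tilde F_r(x,D)=F_r(x)-\frac1{2\sqrt n}\sum_lh_r''(x_l)D_l .
\]
Let $r_0=\lceil\delta^{-10}\rceil$. Call a function \emph{dominated} if it and its first three derivatives are bounded by $\delta^{-C}\varpi$. For $h=h_r$ with $r\le r_0$, the functions $h'$, $h'''$ and $sh''(s)$ are odd and dominated.

\subsection{Three estimates}

The first estimate shows that odd sums are much smaller than the bound $m^{1/2}\rho$ in \eqref{eq:cs}. This is the reason why skewness does no harm.

\begin{lemma}\label{lem:odd}
Let $x=n^{-1/2}\sum_{i\le n'}\xi_i$ with $n'\le n$, where the $\xi_i$ are independent and each is either $g_{ji}\nu_i$ or $N(0,R)$. If $f$ is odd and dominated, then uniformly over deterministic $b$ with $|b|_\infty\le1$,
\[
\sum_lb_lf(x_l)\prec m^{1/4}\rho(x),\qquad|R^{1/2}f(x)|\prec\rho(x).
\]
\end{lemma}

\begin{proof}
Let $M$ be $m^{-1/4}b^T$ or $R^{1/2}$, and put $Y(x)=Mf(x)/\rho(x)$. We must show that $|Y(x)|\prec1$. For $|a_l|\le\varpi(x_l)$ and a centered $\xi$ with covariance $R$, \eqref{eq:cs} gives in both cases
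\begin{equation}\label{eq:M}
|Ma|\le m^{1/4}\rho(x),\qquad\E_\xi|M\operatorname{diag}(a)\xi|^2\le\rho(x)^2 .
\end{equation}

Suppose first that $x$ is Gaussian. The set $\Omega_q=\{\rho\le2^q\}$ is convex and even, so $Mf(x)$ has conditional mean zero on it. By (G2) and \eqref{eq:M}, its conditional $p$th moment norm is at most $C_p\delta^{-C}2^q$. Summing over the $O(L)$ relevant integers $q$ proves the claim.

Now replace the Gaussian summands one at a time. Let $x$ be the sum of the other terms, and consider $Y(s)=Y(x+s\xi/\sqrt n)$ for $0\le s\le1$. By \eqref{eq:M},
\[
|Y^{(k)}|\le\delta^{-C}\eta\,n^{-(k-1)/2}(1+|Y|),\qquad k=1,2,3,
\]
and $\E_\xi|Y'(0)|^2\le\delta^{-C}n^{-1}(1+|Y(0)|)^2$. So $\Psi=(1+|Y|^2)^p$ changes by a bounded factor along the segment, and
\[
\E_\xi\sup_s|\Psi'''(s)|\le\delta^{-C}\eta\,n^{-1}\Psi(0).
\]
The two laws of $\xi$ have the same mean and covariance. By Taylor's formula, each replacement multiplies $\E\Psi$ by at most $1+1/n$.
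\end{proof}

Let $\bar S^j_l=S^j_l+n^{-1/2}Q^j_l(V_l)$. In the next two lemmas we fix $j$ and omit it.

\begin{lemma}\label{lem:nuis}
For $r\le r_0$, we have $F_r(\bar S)-\tilde F_r(S,D)\prec_2\eta\rho(S)$.
\end{lemma}

\begin{proof}
Write $f_l\approx f_l'$ if $\sum_lb_l(f_l-f_l')\prec_2m^{1/4}\rho(S)$ uniformly over bounded deterministic $b$. Let $h=h_r$. By Taylor's formula and \eqref{eq:cs}, it suffices to prove that $h'(S_l)Q_l\approx-h''(S_l)D_l/2$.

Let $U_l=\GG(u_l)$ and $U_l'=\GG(u_l')$ be components of $V_l$, with covariances $c_l$ and $c_l'$ with $S_l$. We will show that
\begin{equation}\label{eq:contract}
h'(S_l)U_lU_l'\approx h''(S_l)(c_lU_l'+c_l'U_l).
\end{equation}
The claim then follows from Lemma \ref{lem:exp}, because $S_lh''(S_l)\approx0$ by Lemma \ref{lem:odd}.

Let $f_l=f_l(S_l,U_l')$ be either $h'(S_l)$ or $h'(S_l)U_l'-c_l'h''(S_l)$. We first prove the implication
\begin{equation}\label{eq:ibp}
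f_l\approx0\quad\Longrightarrow\quad f_lU_l\approx c_l\,\partial_1f_l+\Cov(U_l,U_l')\,\partial_2f_l .
\end{equation}
Let a superscript $(i)$ mean that unit $i$ is omitted from all sums, and put $\xi_i=g_{ji}\nu_i$. Then
\[
f_l-f_l^{(i)}-n^{-1/2}(\xi_{il}\partial_1f_l+u_{il}'\partial_2f_l)\prec\varpi(S_l)/n .
\]
Multiply by $n^{-1/2}b_lu_{il}$ and sum over $i$ and $l$. The derivative terms give the right side of \eqref{eq:ibp}, because sample averages differ from their means by $\tilde O(n^{-1/2})$. The errors are $\prec n^{-1/2}m^{1/2}\rho\le m^{1/4}\rho$. What remains is
\[
n^{-1/2}\sum_i\rho(S^{(i)})Y_i,\qquad Y_i=\sum_lb_lu_{il}f_l^{(i)}\big/\rho(S^{(i)}).
\]
Omitting one unit preserves $f_l\approx0$, by the same error bound. Conditioning on unit $i$ therefore gives $Y_i\prec_2m^{1/4}$, and we may replace the factor $\rho(S^{(i)})$ in the sum by $\rho(S)$.

Since $Y_i$ has mean zero given the other units, for $i\ne i'$ we have
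\[
\E Y_iY_{i'}=\E(Y_i-Y_i^{(i')})(Y_{i'}-Y_{i'}^{(i)}).
\]
Up to an error $\prec_2m^{1/4}$, the variable $\sqrt n(Y_i-Y_i^{(i')})$ equals
\[
\rho^{-1}\sum_lb_lu_{il}\,\xi_{i'l}\,\partial_1f_l+\rho^{-1}\sum_lb_lu_{il}u_{i'l}'\,\partial_2f_l ,
\]
where $\rho$ and $f_l$ are evaluated without units $i$ and $i'$. The first term is $\prec_2m^{1/4}$ by the last bound in \eqref{eq:cs}. So is the second, by Lemma \ref{lem:odd}, since $\partial_2f_l$ is $0$ or $h'$. Hence $n^{-1/2}\sum_iY_i\prec_2m^{1/4}$, which proves \eqref{eq:ibp}.

The first choice of $f_l$ satisfies $f_l\approx0$ by Lemma \ref{lem:odd}. Applying \eqref{eq:ibp} with the factor $U_l'$ shows that the second choice does too. For the second choice, the right side of \eqref{eq:ibp} is $c_lh''(S_l)U_l'$ plus bounded multiples of the odd functions $h'''$ and $h'$. This gives \eqref{eq:contract}.
\end{proof}

\begin{lemma}\label{lem:high}
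If $r>r_0$ and $\omega_r\le\delta\sqrt n$, then $\E\{F_r(\bar S)^2/\rho(S)^2\}\le C$.
\end{lemma}

\begin{proof}
Let $\omega=\omega_r\ge\delta^{-5}$. Expand $|\sum_l\phi(\bar S_l)e^{\mathrm i\omega\bar S_l}|^2/\rho(S)^2$ as a sum over pairs $l,l'$. Pairs with $|R_{ll'}|>1/2$ contribute at most $4\tau(\phi(\bar S))^2/\rho(S)^2\le C$. For any other pair the expectation is
\[
\E\,\Psi(V)e^{\mathrm i\omega(S_l-S_{l'})},\qquad
\Psi=\phi(\bar S_l)\phi(\bar S_{l'})e^{\mathrm i\omega(Q_l-Q_{l'})/\sqrt n}/\rho(S)^2,
\]
where $V$ collects all the $V_l$. We show that this is $O(n^{-5})$.

Write $V=V'+V''$, where $V''$ is the contribution of $\lceil nL^2/\omega^2\rceil$ units. Then $|V''|_\infty=\tilde O(1/\omega)$. Where $|V|_\infty\le L^C$, the $p$th derivative of $\Psi$ in direction $y$ is at most $C_p(\delta^{-3}|y|_\infty)^p$. A Taylor expansion around $V'$ of fixed order $p=\lceil6/c\rceil$ therefore has remainder $O(n^{-5})$.

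Given $V'$, the Taylor polynomial is a sum of polynomially many terms, each involving at most $p$ units. Every other unit in $V''$ contributes to the expectation a factor
\[
\big|\E e^{\mathrm i\omega g_j(\nu_l-\nu_{l'})/\sqrt n}\big|\le e^{-\omega^2/(4n)} .
\]
Here we used $\Var(\nu_l-\nu_{l'})\ge1$, bounded third moments and $\omega/\sqrt n\to0$. The product of these factors is at most $e^{-L^2/5}$, which is smaller than every power of $1/n$.
\end{proof}

\subsection{The coupling}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
\emph{Step 1: reduction to finitely many sums.}
Let $t_0\le t\le L$ and $f(s)=(|s|-t)_+$. On $[-3L,3L]$ write $f(s)=\sum_rc_r(t)\cos(\omega_rs)$. Then
\[
|c_r(t)|\le CL/(1+r^2),\qquad|c_r(t)-c_r(t')|\le2|t-t'| .
\]
Let $f^\sigma$ be the convolution of $f$ with $N(0,\sigma^2)$. Since $f^\sigma$ is convex in $\sigma$, we have $2f^\sigma-f^{2\sigma}\le f\le f^\sigma$. Take $\sigma=\delta^{-2}n^{-1/2}$. On $[-2L,2L]$, up to an exponentially small error, both bounds are given by the same cosine series with bounded multipliers. These multipliers are $1+O(\sigma^2\omega_r^2)$, and are smaller than every power of $1/n$ when $\omega_r>\delta\sqrt n$.

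Now $K_t(x)=\sum_l\phi(x_l)f(x_l)$ when $|x|_\infty\le L$. Moreover, $\hat S$, $\bar S$, $S$ and $G$ satisfy this bound outside a negligible event. By \eqref{eq:cs} and Lemma \ref{lem:exp}, simultaneously for all $t\in[t_0,L]$,
\[
\Big|K_t(\hat S)-\sum_{r\le r_0}c_r(t)F_r(\bar S)\Big|\le CL\sum_{r>r_0,\ \omega_r\le\delta\sqrt n}r^{-2}|F_r(\bar S)|+\delta^{-C}\eta^2\rho(S).
\]
By Lemma \ref{lem:high}, the first term on the right, divided by $\rho(S)$, has mean at most $CL\delta^{10}$. Apply Lemma \ref{lem:nuis}, Markov's inequality and a union bound over the $O(L/\delta)$ grid points. With probability at least $1-\delta^2$, for all $j$, $t_0$ and $t\in[t_0,L]$,
\begin{equation}\label{eq:rep}
\Big|K_t(\hat S^j)-\sum_{r\le r_0}c_r(t)\tilde F_r(S^j,D)\Big|\le\delta^5\rho(S^j).
\end{equation}
Lemma \ref{lem:high} also applies to Gaussian contributions with $Q=0$. So, with the same probability,
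\begin{equation}\label{eq:repG}
\Big|K_t(G)-\sum_{r\le r_0}c_r(t)F_r(G)\Big|\le\delta^5\rho(G).
\end{equation}

\emph{Step 2: parts (b) and (c).}
Let $q_0$ be the least integer with $\PP(G\in\Omega_{q_0})\ge1/n$, and let $\bar F_r$ be a median of $F_r(G)$ given $\Omega_{q_0}$. The proof of Lemma \ref{lem:odd} bounds the moments of $|R^{1/2}h_r'(G)|$ given $\Omega_q$. By (G2), for $q\ge q_0$ and given $\Omega_q$, $F_r(G)$ lies in an interval of length $\delta^{-C}2^q$ with probability at least $1-n^{-3}$. This interval contains $\bar F_r$, since $\Omega_{q_0}\subseteq\Omega_q$. Consequently the vector
\[
Y(G)=\Big(\log\rho(G),\ \frac{F_r(G)-\bar F_r}{\rho(G)}\Big)_{t_0,\ r\le r_0}
\]
has at most $\delta^{-C}$ coordinates, all bounded by $\delta^{-C}$ with probability at least $1-\delta^2$.

Let $\mathcal G$ be the set where this bound, \eqref{eq:repG} and $|G|_\infty\le L$ hold. Partition it according to the cube of side $\delta'$ that contains $Y$, where $\delta'$ is a sufficiently high power of $\delta$. For two points of a cell, the values of $\rho$ agree within a factor $2$, and those of $K_t$ agree within $C\delta^5\rho$. Take for $t_0$ the largest grid point not exceeding $t$, and use \eqref{eq:rho}. This proves (b). Part (c) follows in the same way from \eqref{eq:repG}, the bound on $Y$ and the Lipschitz continuity of $c_r$.

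\emph{Step 3: replacement of the units.}
Define $Y^j$ like $Y(G)$, but from $\rho(S^j)$ and $\tilde F_r(S^j,D)$. Let $\Theta$ be supported in a cube of radius $\delta^{-C}$, with derivatives up to order three bounded by $\delta^{-C}$. We claim that
\begin{equation}\label{eq:lind}
\big|\E\Theta(Y^1,\dots,Y^w)-\E\Theta(Y(G^1),\dots,Y(G^w))\big|\le\delta^{-C}\eta .
\end{equation}

One unit at a time, replace $(g_{ji}\nu_i)_{j\le w}$ by $w$ independent $N(0,R)$ vectors, and remove that unit from $D$. The two arrays have the same joint covariance. After the last step $D=0$, so that $\tilde F_r=F_r$.

At a given step, let $x$ and $D$ be the contributions of the other units in row $j$, and let $\xi$ be row $j$ of the unit concerned. Put $h=h_r$. By Taylor's formula, adding this unit changes $\tilde F_r(x,D)$ by
\[
\frac1{\sqrt n}\sum_lh'(x_l)\xi_l+\frac1{2n}\sum_l\Big\{h''(x_l)-\frac{h''''(x_l)D_l}{2\sqrt n}\Big\}+E_1+E_2 .
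\]
For the original unit,
\[
E_1=-\frac1{2n}\sum_lh'''(x_l)D_l\xi_l-\frac1{4n^{3/2}}\sum_lh''''(x_l)D_l(\xi_l^2-1).
\]
For the Gaussian unit, $E_1$ also contains $(2n)^{-1}\sum_lh''(x_l)(\xi_l^2-1)$, which has conditional variance $\tau(h''(x))^2/(2n^2)$. For the original unit this term is cancelled by the change in $D$, and this is the role of studentization. The remainder $E_2$ equals $n^{-3/2}\sum_lh'''(x_l)P(\xi_l)$ for a cubic polynomial $P$, plus a term $\prec m^{1/2}\rho(x)/n^2$.

Divide the four terms of the increment by $\rho(x)$. By \eqref{eq:cs} and Lemma \ref{lem:odd}, they have the following properties.
\begin{itemize}
\item The first is linear in $\xi$, and is both $\prec\eta$ and $\prec_2n^{-1/2}$.
\item The second does not involve the unit, and is $\prec\eta$.
\item The third has conditional mean zero, and is both $\prec\eta$ and $\prec_2\eta n^{-1/2}$.
\item The fourth is $\prec\eta/n$.
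\end{itemize}
The increment of $\rho$ has a decomposition with the same properties. Its terms are the linear Taylor term, the conditional mean of the quadratic term, the centered quadratic term and the remainder.

View $\Theta$ as a function of the variables $\tilde F_r$ and $\rho$, each measured in units of the corresponding $\rho(x)$. By the support condition, its derivatives are at most $\delta^{-C}$. Expand it to second order around the point obtained by adding only the second terms. The contributions made by the linear terms alone have the same expectation for both laws. All other contributions, including the third-order remainder, have expectation at most $\delta^{-C}\eta/n$ in absolute value. Summing over the units proves \eqref{eq:lind}.

\emph{Step 4: part (a).}
Let $A$ be a Borel subset of the cube of Step 2, taken over all $w$ rows. Convolution gives a function $\Theta$ as above that lies between the indicators of $A$ and of its $\delta'$-neighborhood. By \eqref{eq:lind} and the theorem of \citet{strassen}, there is a coupling with $\max_j|Y^j-Y(G^j)|_\infty\le\delta'$ with probability $1-o(1)$. Extend it to a coupling of the data and the $G^j$. Then \eqref{eq:rep}, \eqref{eq:repG} and \eqref{eq:rho} give $\delta$-closeness as in Step 2, since $|\hat S^j-S^j|_\infty\le\delta/4$.
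\end{proof}

\section{Proof of Lemma \ref{lem:boundary}}\label{app:B}

Let $x^*$ be the decreasing rearrangement of $(|x_l|)$, and put
\[
M_k(x)=\sum_{l\le k}x_l^*=\min_{t\ge0}\{kt+K_t(x)\}.
\]
The minimum is attained at $t=x_k^*$. Each $M_k$ is a norm, and is linear on non-negative decreasing vectors. If $y$ lies in a symmetric convex set and $M_k(x)\le M_k(y)$ for all $k$, then $x$ lies in that set \citep{moa}.

Put $J=\lceil\log_2L\rceil$ and $\Delta=L^{-9J}$, so that $\Delta=n^{-o(1)}$. The local scale of $M_k$ will be
\[
s_k(x)=\min\{k,\ \tau_{x_k^*-\Delta/2}(x)\},
\]
which is at least one and non-decreasing in $k$.

\begin{lemma}\label{lem:close}
If $x$ and $y$ are $\delta$-close and $\delta\le\Delta/4$, then $|M_k(x)-M_k(y)|\le CL\Delta^{-1}\delta\,s_k(y)$ for all $k$.
\end{lemma}

\begin{proof}
Taking $t=y_k^*+\delta$ gives $M_k(x)\le M_k(y)+2k\delta$, and the same holds with $x$ and $y$ exchanged.

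Next let $s=\tau_{y_k^*-\Delta/2}(y)$. The functions $kt+K_t(x)$ and $kt+K_t(y)$ differ by at most $2\delta s$ for $t\ge y_k^*-\Delta/4$. By convexity, the first has slope at most $16\delta s/\Delta$ for smaller $t$. Since $y_k^*\le L$, their minima differ by at most $CL\delta s/\Delta$.
\end{proof}

We must show that $M_k(G)$ really fluctuates on the scale $s_k(G)$. This takes three lemmas.

\begin{lemma}\label{lem:reg}
For every fixed $t$, $\PP\{\tau_{t-\Delta}(G)>C\tau_{t+\Delta}(G)\}\le L^{-5}$.
\end{lemma}

\begin{proof}
Let $\Delta_i=L^{-9i}$. For $1\le i\le J$, decompose $G=u+\theta^{1/2}G'$ with $\theta^{1/2}=L^7\Delta_i$. Let $I=\{l:|u_l|>t-\Delta_i-L^8\Delta_i\}$. Outside a negligible event,
\[
\{l:|G_l|>t-\Delta_i\}\subseteq I\subseteq\{l:|G_l|>t-\Delta_{i-1}\}.
\]
Put $d_l=\sum_{l'\in I}R_{ll'}^2$ and $W_\pm=\sum_ld_l1\{|G_l|>t\pm\Delta_i\}$.

Given $u$ and $a>0$, select each index independently with probability $1-e^{-d_l/a}$. Applying (G4) to the selected indices gives
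\[
\E(e^{-W_+/a}-e^{-W_-/a})\le CL^{-13/2}.
\]
If $W_-\ge1$ and $W_->2W_+$, this difference exceeds $1/5$ for some dyadic $a\in[1,m^2]$. So, except with probability $CL^{-11/2}$, $W_-\ge1$ implies $W_-\le2W_+$. By the Cauchy--Schwarz inequality for $\tau$, we then have, whenever $\tau_{t-\Delta}>0$,
\[
1\le\tau_{t-\Delta_i}^2\le W_-\le2W_+\le2\,\tau_{t+\Delta_i}\tau_{t-\Delta_{i-1}} .
\]
If this holds for all $i$, the ratios $r_i=\tau_{t-\Delta_i}/\tau_{t+\Delta_i}$ satisfy $r_1\le m$ and $r_i^2\le2r_{i-1}$. Hence $r_J\le2m^{2^{1-J}}\le C$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $t\ge0$ and $s\ge1$. Suppose that, with probability at least $L^{-7}$,
\[
|G|_\infty\le L,\qquad K_t(G)\le b,\qquad\tau_t(G)\ge s/L,\qquad\tau_{t-\Delta/2}(G)\le s .
\]
Then $\PP\{K_t(G)\le b-\Delta^Cs\}\ge n^{-9}$.
\end{lemma}

\begin{proof}
Write $a\gtrsim a'$ for $a\ge\Delta^Ca'$. The set
\[
\Omega=\{x:|x|_\infty\le L,\ K_t(x)\le b,\ \tau((|x|-t+\Delta/2)_+)\le2Ls\}
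\]
is even and convex, and it contains the event in the hypothesis. On $\Omega$ we have $\tau_{t-\Delta/4}\le\bar s$, where $\bar s=8Ls/\Delta$. Decompose $G=u+\theta^{1/2}G'$ with $\theta^{1/2}=\Delta/(8L)$. We will find two points of $\Omega$ whose midpoint has a smaller value of $K_t$.

\emph{Step 1: many coordinates can cross the level $t$ within $\Omega$.}
Under $\PP_\Omega$, let $x$ and $x'$ be conditionally independent copies of $G$ given $u$. Put $v_l(x)=\operatorname{sign}(x_l)1\{|x_l|>t\}$ and $\mathcal C=\{l:v_l(x)\ne v_l(x')\}$. Since $v_l$ is odd, (G5) gives $p_l:=\E_\Omega v_l^2\le2\theta^{-1}\PP_\Omega(l\in\mathcal C)$. Thus $\tau(p)\le2\theta^{-1}\E_\Omega\tau(\mathcal C)$.

Applying (G5) to the vector $(v_l^2)_l$, in the seminorm $\tau$, bounds its variance by $\theta^{-1}\E_\Omega\tau(\mathcal C)^2$. So $\E_\Omega\tau_t(G)^2\le5\theta^{-2}\E_\Omega\tau(\mathcal C)^2$, and the hypothesis gives $\E_\Omega\tau(\mathcal C)^2\gtrsim s^2$.

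Let $I=\{l:|u_l|>t-\Delta/8\}$, replaced by the empty set if $\tau(I)>\bar s$. Outside a negligible event, $\mathcal C\subseteq I$. Put $a_l=\sum_{l'\in I}R_{ll'}^2/(2\bar s)$. Then $\tau(\mathcal C)^2\le2\bar s\sum_{l\in\mathcal C}a_l$ and $\sum_{l\in I}a_l\le\bar s$.

Let $\PP_u$ denote the original Gaussian law given $u$, and define
\[
\chi_l=\max_\pm\min\{\PP_u(G\in\Omega,\pm G_l>t),\ \PP_u(G\in\Omega,\pm G_l\le t)\}.
\]
Then $\PP_\Omega(l\in\mathcal C\mid u)\le4\chi_l/\PP_u(G\in\Omega)$. As $\PP(G\in\Omega)\ge L^{-7}$, it follows that $\E\sum_{l\in I}a_l\chi_l\gtrsim s$. So, with $\chi$ a sufficiently high fixed power of $\Delta$,
\begin{equation}\label{eq:undecided}
\E\sum_{l\in I:\ \chi_l\ge\chi}a_l\gtrsim s .
\end{equation}

\emph{Step 2: two points and their midpoint.}
Let $W=R^{1/2}\operatorname{diag}(1_I)R^{1/2}/(2\bar s)$ and $\Gamma=R^{1/2}WR^{1/2}$. Then $\|W\|_{HS}\le1/2$, and $\Gamma_{ll}=a_l\le1/2$. Given $u$, draw $G^0\sim N(0,R-\Gamma)$ and $\xi^+,\xi^-\sim N(0,\Gamma)$ independently. Set
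\[
G^\pm=u+\theta^{1/2}(G^0+\xi^\pm),\qquad\bar G=(G^++G^-)/2 .
\]
Given $u$, each of $G^\pm$ has the law of $G$. The likelihood ratio of $N(0,\mathrm{Id}-W/2)$ with respect to $N(0,\mathrm{Id})$ has second moment $\det(\mathrm{Id}-W^2/4)^{-1/2}\le2$. Hence, for every Borel set $A$,
\begin{equation}\label{eq:mid}
\PP(G\in A)\ge\PP(\bar G\in A)^2/2 .
\end{equation}
The gap $\mathcal J=\{K_t(G^+)+K_t(G^-)\}/2-K_t(\bar G)$ is a sum of non-negative terms $\mathcal J_l$. We have $\mathcal J_l\ge y/2$ if $G_l^+\ge t+y$ and $G_l^-\le t-y$.

\emph{Step 3: the gap at one coordinate.}
Fix $u$ and $l\in I$ with $\chi_l\ge\chi$. By symmetry, assume that the plus sign attains $\chi_l$. Write $\xi^+=Nd+\xi'$, where $N=\xi_l^+/\sqrt{a_l}$ is standard normal, $\xi'$ is independent of $N$, and $d_l=\sqrt{a_l}$. Let $h=\chi/(10L)$ and $Y=(G_l^+-t)/\theta^{1/2}$.

Let $E$ be the event that $|N|\le L$ and that both points $G^+\pm h\theta^{1/2}d$ lie in $\Omega$. It is a convex subset of $\{G^+\in\Omega\}$. The sections of $\Omega$ in direction $d$ are intervals, so passing to $E$ removes probability at most $\chi/2$. The density of $Y$ restricted to $E$ is therefore log-concave by (G1), is at most one, and has mass at least $\chi/2$ on each side of zero. As it is bounded by a normal density, it exceeds $\chi/(16L)$ at some point above $\chi/4$ and at some point below $-\chi/4$, and hence between them. Thus $E_l=E\cap\{|Y|\le h\sqrt{a_l}/2\}$ satisfies $\PP_u(E_l)\gtrsim\sqrt{a_l}$.

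On $|N|\le L$, shifting $N$ by $\pm h$ changes its density by a factor of at most $2$. So for both signs,
\[
\PP_u(G^+\in\Omega,\ \pm Y\ge h\sqrt{a_l}/2\mid G^0)\ge\tfrac12\PP_u(E_l\mid G^0).
\]
The right side vanishes unless $G^0_l$ lies in a fixed interval of length $4L\sqrt{a_l}$. This has probability at most $CL\sqrt{a_l}$, since $\Var G_l^0\ge1/2$. By the Cauchy--Schwarz inequality, $\E_u\{\PP_u(E_l\mid G^0)^2\}\gtrsim\sqrt{a_l}$. As $G^+$ and $G^-$ are independent given $(u,G^0)$, we obtain
\[
\E_u(\mathcal J_l;\ G^+\in\Omega,\ G^-\in\Omega)\gtrsim a_l .
\]

Summing over $l$ and using \eqref{eq:undecided} gives $\E(\mathcal J;\,G^\pm\in\Omega)\gtrsim s$. On this event $\mathcal J\le mL\le n^3$. So with probability at least $n^{-4}$, both points lie in $\Omega$ and $\mathcal J\gtrsim s$. In that case $K_t(\bar G)\le b-\Delta^Cs$, and \eqref{eq:mid} completes the proof.
\end{proof}

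The norm $M_k(G)$ has a continuous law. Define $q_k$ by $\PP\{M_k(G)\le q_k\}=n^{-20}$.

\begin{lemma}\label{lem:wall}
For each fixed $\kappa\in(0,1)$, and uniformly in $k$,
\[
\PP\{M_k(G)\le q_k+n^{-\kappa}s_k(G)\}\le L^{-3}.
\]
\end{lemma}

\begin{proof}
Suppose not. Then for some dyadic $s\in[1,k]$, with $b=q_k+2n^{-\kappa}s$, the event $E_0=\{M_k(G)\le b,\ s_k(G)\ge s\}$ has probability at least $L^{-4}/C$.

We first show that $G_k^*$ is nearly constant on $E_0$. For $t\in n^{-3}\mathbb Z\cap[0,L]$, let $\Omega_t=\{kt+K_t\le b+1/n\}$. Call $t$ \emph{likely} if $\PP(G\in\Omega_t)\ge n^{-4}$. On $E_0$, $G$ lies in $\Omega_t$ whenever $|t-G_k^*|\le n^{-3}$. So $G_k^*$ is this close to a likely point, except with probability $CL/n$.

Suppose that $t$ and $t'\ge t+n^{-\kappa/3}$ are both likely. By (G3), $\Omega=\Omega_t\cap\Omega_{t'}$ has probability at least $n^{-8}$. By (G1), the density of $G_l$ given $\Omega$ is the standard normal density times an even log-concave function. The hazard rate of $|G_l|$ is therefore at least $1/2$. It follows that $N(y)=\sum_l\PP_\Omega(|G_l|>y)$ satisfies $N(y+z)\le e^{-z/2}N(y)$.

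The function $ky+\E_\Omega K_y(G)$ has derivative $k-N(y)$, and is at most $b+1/n$ at $t$ and at $t'$. Integrate its derivative from the midpoint to $t'$ if $N\le k$ at the midpoint, and from $t$ to the midpoint otherwise. In either case its value at the midpoint is at most $b+1/n-kn^{-2\kappa/3}/C\le q_k-1/n$. Hence $\E_\Omega M_k(G)\le q_k-1/n$. As $q_k\le n^3$, Markov's inequality gives $\PP\{M_k(G)\le q_k\}\ge n^{-12}$, which is false. So there is a number $t_1$ such that $|G_k^*-t_1|\le2n^{-\kappa/3}$ on $E_0$, except with probability $CL/n$.

Use Lemma \ref{lem:couple}(c) with $\delta=n^{-c}$, where $c$ is so small that $\delta^C\ge4n^{-\kappa/3}$. Apply Lemma \ref{lem:reg} at $t_1$, and split according to the dyadic size of $\tau_{t_1-\Delta}$. This gives $s'\ge s$ and a set $E_1\subseteq\mathcal G$, of probability at least $L^{-6}$, on which
\[
M_k(x)\le b,\qquad|x_k^*-t_1|\le2n^{-\kappa/3},\qquad s'/C\le\tau_{t_1+\Delta}(x)\le\tau_{t_1-\Delta}(x)\le s' .
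\]
Fix $y\in E_1$ and let $t=y_k^*$. For $x\in E_1$ and $t'=x_k^*$, Lemma \ref{lem:couple}(c) yields
\[
kt+K_t(x)\le M_k(y)+K_{t'}(x)-K_{t'}(y)+3\delta s'\le M_k(x)+3\delta s'\le b+3\delta s' .
\]
By Lemma \ref{lem:descent}, $M_k(G)\le b+3\delta s'-\Delta^Cs'$ with probability at least $n^{-9}$. This level is below $q_k$, because $\Delta=n^{-o(1)}$, and we have a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boundary}]
We may assume $c\le1$. Suppose that, along a subsequence, the event in the lemma has probability at least $3p>0$. Then $\K$ is non-empty. It is also bounded, since the only unbounded symmetric convex set is $\RR^m$. On this event, let $z$ be the one of $G$ and $\hat G$ that lies in $\K$. Let $E_0$ be the part of the event on which $M_k(G)\ge q_k$ for all $k$, so that $\PP(E_0)\ge2p$. Put $r=n^{-c/4}$ and $i_0=\lceil16/c\rceil$. Fix a small $\kappa<\min(c,c_0)/5$.

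\emph{Step 1: a point of $\K$ that sets the scale.}
For $0\le i\le i_0$, define recursively
\[
a_k^i=\E\{M_k(G)-q_k\mid E_i\},\qquad E_{i+1}=E_i\cap\{s_k(G)\le2n^{2\kappa}a_k^i\text{ for all }k\}.
\]
As long as $\PP(E_i)\ge p$, Lemma \ref{lem:wall} gives $a_k^i\ge n^{-2\kappa}$. With Markov's inequality it also gives
\[
\PP\{E_i,\ s_k(G)>n^{2\kappa}a_k^i\}\le L^{-3}+n^{-\kappa}.
\]
For each dyadic $s\in[1,2m]$, apply this bound to the largest $k$ with $n^{2\kappa}a_k^i\le s$. Since $s_k$ is non-decreasing in $k$, these $O(L)$ cases control all $k$. Thus $\PP(E_i\setminus E_{i+1})=O(L^{-2})$, and every $E_i$ has probability at least $p$. By Lemma \ref{lem:close}, $|M_k(\hat G)-M_k(G)|$ is at most $m$ on $E_0$, and at most $r^2a_k^{i-1}$ on $E_i$ for $i\ge1$.

Take weights $\lambda_i$ proportional to $r^{i_0-i}$ and summing to one. Set
\[
a_k=\sum_{i\le i_0}\lambda_ia_k^i,\qquad y^\circ=\sum_{i\le i_0}\lambda_i\,\E(z^*\mid E_i)\in\K .
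\]
We have $\lambda_ir^2=r\lambda_{i-1}$ and $\lambda_0m\le n^{-2}\le ra_k$. Therefore, for all $k$,
\begin{equation}\label{eq:scale}
M_k(y^\circ)\ge q_k+(1-2r)a_k,\qquad|M_k(\hat G)-M_k(G)|\le2ra_k\ \text{ on }E_{i_0}.
\end{equation}

\emph{Step 2: a set that lies well below $y^\circ$.}
Markov's inequality under the mixture $\sum_i\lambda_i\PP(\cdot\mid E_i)$ gives
\[
\PP\{M_k(G)\le q_k+(1+1/L)a_k\}\ge p/(2L).
\]
By (G1), interpolation between this level and $q_k$ gives
\[
\PP\{M_k(G)\le q_k+(1-1/L)a_k\}\ge e^{-40}p/(2L).
\]
On the last event, Lemma \ref{lem:wall} shows that $s_k(G)\le n^\kappa a_k$, except with probability $L^{-3}$.

Take the cells of Lemma \ref{lem:couple}(b) with $\delta=n^{-2\kappa}$. Call a cell \emph{heavy} if its probability is at least $\delta\exp(-\delta^{-C})$. The heavy cells have total probability at least $1-2\delta$. By Lemma \ref{lem:close}, for each $k$, with probability at least $L^{-2}$ the vector $G$ falls in a heavy cell on all of which $M_k\le q_k+\{1-1/(2L)\}a_k$. Drawing $\lceil L^4\rceil$ independent copies of $G$ shows that some family of at most $\lceil L^4\rceil$ heavy cells contains such a cell for every $k$.

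Each cell $\mathcal A$ of this family is contained in the even convex set $\{x:M_k(x)\le\sup_{\mathcal A}M_k\text{ for all }k\}$. Let $\mathcal B$ be the intersection of these sets. By (G3),
\begin{equation}\label{eq:B}
\PP(G\in\mathcal B)\ge\exp(-n^{C\kappa}),\qquad M_k\le q_k+\{1-1/(2L)\}a_k\ \text{ on }\mathcal B\text{ for all }k .
\end{equation}

\emph{Step 3: conclusion.}
Define
\[
f(x)=\inf_{y\in\K}\ \max_k\ \{M_k(x)-M_k(y)\}/a_k .
\]
This function is convex, since $y$ may be restricted to the non-negative decreasing vectors of $\K$, on which each $M_k$ is linear. We have $f\le0$ on $\K$, and $f\ge0$ outside $\K$. So \eqref{eq:scale} gives $|f(G)|\le2r$ on $E_{i_0}$.

By \eqref{eq:scale} and \eqref{eq:B}, $f\le-1/(3L)$ on $\mathcal B$. The logarithm of the distribution function of $f(G)$ is concave by (G1), and it is at least $-n^{C\kappa}$ at $-1/(3L)$. Its slope to the right of $-1/(6L)$ is therefore at most $6Ln^{C\kappa}$. Hence
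\[
p\le\PP\{|f(G)|\le2r\}\le24L\,n^{C\kappa-c/4}.
\]
The constant $C$ does not depend on $\kappa$. For small enough $\kappa$ the right side tends to zero, which is a contradiction.
\end{proof}

\end{document}
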